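# Optimization Bias of the Entropic Variance over Arbitrary Classes of Gaussian Predictors, via a Converse to Gordon's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropy-based coefficient of determination corrects the training Entropic Variance (EV) by the factor $1-p/n$. For pre-selected, penalized or singular models it has been unclear what should replace $p$. We answer this for globally optimized fits on Gaussian candidate predictors. Our main theorem is a converse to Gordon's escape inequality that needs no convexity: the Gaussian image of any set of unit vectors with large Gaussian width $w$ comes within $o(w)$ of any given set of Gaussian measure $e^{-w^2/2}$. For bounded classes and log-losses of at most quadratic growth, the training entropy therefore lies between two variational bounds determined by Gaussian widths, and both bounds are attained. In normal regression with $m$ residual degrees of freedom, searching any cone of noise predictors asymptotically deflates the EV by a factor between $1-d/m$ and $e^{-d/m}$, where $d=w^2$. For the best $k$ of $N\gg k$ well-conditioned predictors in normal or probit regression with a fixed number of signals, the factor is $\binom Nk^{-2/n}$, until the probit EV reaches its floor. This gives a consistent adjusted $R^2$ without data splitting.

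**List of Abbreviations: EBIC** (Extended Bayesian Information Criterion); **EV** (Entropic Variance); **KL** (Kullback–Leibler); **OLS** (Ordinary Least Squares); **OT** (Optimal Transport).

# 1 Introduction

A fitted model explains some of the noise in its training data, and a coefficient of determination has to discount that part. Li (2026) measures fit by the **Entropic Variance** $\hat v=\exp(2\hat h)$, where $\hat h$ is the minimized average log-loss, and uses the approximation $\hat v\approx\nu^*(1-p/n)$ for a regular model with $p$ parameters and population EV $\nu^*$. The simulations there show that this correction fails after internal variable selection. That paper asks for a rigorous measure of complexity for pre-selected, penalized and singular models, and names the EBIC penalty of Chen and Chen (2008) as a candidate.

Earlier work on this question follows two lines. The first uses Gaussian comparison. Gordon's inequality (Gordon, 1985, 1988) limits the overfitting of any class of Gaussian linear predictors in terms of its Gaussian width (Zhou et al., 2022). The limit is reached when the class and the loss are convex (Amelunxen et al., 2014; Thrampoulidis et al., 2015). That converse rests on convex duality, so it says nothing about subset selection or rank constraints.

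The second line studies one non-convex problem at a time. Fan and Zhou (2016) describe the spurious likelihood of the best $k$ of $N$ predictors when $k\log N$ is at most a small power of $n$. Sparse least squares with independent predictors is treated by Venkataramanan et al. (2014) and Gamarnik and Zadik (2022). Montanari and Zhou (2022) give transport outer bounds and information inner bounds when the search is over the whole sphere.

This paper supplies a converse for every class. Let $G$ be an $n\times N$ matrix, $\mathbf g\in\mathbb R^N$ and $\mathbf e\in\mathbb R^n$, all with independent standard normal entries, and let $\gamma_n$ be the law of $\mathbf e$. Let $T$ be any set of unit vectors in $\mathbb R^N$, with **Gaussian width** $w=w(T)=\mathbb E\sup_{t\in T}\mathbf g\cdot t$. If $\gamma_n(A)\ge e^{-a^2/2}$, then

$$
\mathbb E\operatorname{dist}(\mathbf e,A)-w\ \le\ \mathbb E\operatorname{dist}(GT,A)\ \le\ (a-w)_++o(a).\tag{1}
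$$

The left inequality is Gordon's. The right inequality is our main theorem, and its error term, as $a\to\infty$, is uniform in $n$, $N$, $T$ and $A$.

Eq. (1) identifies $d=w^2$ as the effective number of parameters. In normal regression with $m$ residual degrees of freedom, optimizing over any cone of Gaussian noise predictors changes the EV from $\hat v_0$ to $\hat v_1$, where

$$
\Big(1-\frac dm\Big)_+-o_p(1)\ \le\ \frac{\hat v_1}{\hat v_0}\ \le\ e^{-d/m}+o_p(1).\tag{2}
$$

The degrees-of-freedom correction is the left end of this range. The EBIC penalty is the right end. We prove corresponding bounds for other likelihoods, with closed forms for probit regression.

The closest earlier result we know is the noise stability theorem of Neeman (2014), which extends work of Borell (1985) and Isaksson and Mossel (2012). It implies a sharper form of the right inequality in Eq. (1) when all inner products in $T$ are nonnegative. This excludes any class that allows both signs of a coefficient. Passing to a subset does not repair the loss, since a subset of the sphere in $\mathbb R^p$ with nonnegative inner products has $w^2\le p/2$. Our proof combines the drift of Föllmer (see Lehec, 2013), an interpolation in the spirit of Neeman (2014) and Eldan (2015), and Talagrand's positivity principle from spin glass theory (Panchenko, 2007).

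Sec. 2 defines the effective dimension and two population entropies. Sec. 3 presents the bounds and the adjusted $R^2$, and Sec. 4 discusses their limits. Formal statements and all proofs are in the *Supplementary Materials*.

# 2 Effective Dimension and Two Population Entropies

## 2.1 Model Classes and Training EV

Let $O_i=(y_i,\mathbf x_i)$, $i\le n$, be independent copies of a variable $O$ with a fixed law. Let $\mathbf z_i\sim\mathcal N(0,\Sigma)$ be independent vectors of $N$ candidate predictors, independent of the $O_i$. Both $N$ and $\Sigma$ may vary arbitrarily with $n$. The vector of values $\mathbf z_i\cdot b$ can be written as $s\,Gt$, where $s=|\Sigma^{1/2}b|$ and $t=\Sigma^{1/2}b/s$ is a unit vector.

We collect $s$ and the other low-dimensional parameters in a vector $\theta$ from a fixed compact Euclidean set $\Theta$. A **model class** is any nonempty set $\mathcal B_n$ of pairs $(\theta,t)$. For a log-loss $\ell$, its training entropy and EV are

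$$
\hat h_1=\inf_{(\theta,t)\in\mathcal B_n}\frac1n\sum_{i=1}^n\ell\big(O_i,\theta,(Gt)_i\big),\qquad \hat v_1=\exp(2\hat h_1).\tag{3}
$$

This covers unknown signals among the candidates. If the response depends on Gaussian predictors through finitely many linear forms, we put those forms in $\mathbf x$ and let $\mathbf z$ be the residual of the predictors on $\mathbf x$. A bounded penalty can be carried as a further coordinate of $\theta$.

**Condition (L).** There are a constant $C$ and a function $D(O)\ge1$ with $\mathbb ED(O)^2<\infty$ such that $|\ell(O,\theta,0)|\le D(O)^2$ and

$$
|\ell(O,\theta,u)-\ell(O,\theta',u')|\le C\Lambda|u-u'|+C\Lambda^2|\theta-\theta'|,\qquad \Lambda=D(O)+|u|+|u'|.
$$

This holds for normal, Student, logistic and probit regression when $O$ is square integrable and any scale parameter is bounded away from zero. Convexity is not required.

## 2.2 Effective Dimension

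A cone of coefficient vectors $b$, convex or not, determines a set $T$ of directions $t$. Its **effective dimension** is $d=w(T)^2$. Table 1 gives examples. The entry for subsets, proved in Theorem S4, uses the following condition.

**Condition (S).** The cone consists of all $b$ with at most $k$ nonzero entries, $N/k\to\infty$, and the correlation matrix $\Gamma$ of $\mathbf z$ satisfies $\log\|\Gamma\|_{\rm op}=o(\log(N/k))$.

Table 1: Parameter counts and asymptotic effective dimensions.

| Class | Parameter count | $d$ |
|---|---|---|
| $p$ free coefficients | $p$ | $p$ |
| $p$ nonnegative coefficients, $\Sigma=I$ | $p$ | $p/2$ |
| Rank-one $q\times q$ coefficient matrix, $\Sigma=I$ | $2q-1$ | $4q$ |
| Best $k$ of $N$ under (S) | $k$ | $2\log\binom Nk$ |

## 2.3 Interpretation via Transport and Information

A noise predictor chosen in advance is a standard normal variable $\zeta$ independent of $O$. After a search, its sample values resemble a variable $U$ that depends on $O$. Two ways to limit the difference give two population entropies:

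$$
\begin{aligned}
h_{\rm OT}(\theta,\kappa)&=\inf\big\{\mathbb E\,\ell(O,\theta,U):\ \mathbb E(U-\zeta)^2\le\kappa\big\},\\
h_{\rm KL}(\theta,\kappa)&=\inf\big\{\mathbb E\,\ell(O,\theta,U):\ \mathbb E\,\mathrm{KL}(P_{U\mid O}\,\|\,\gamma_1)\le\kappa/2\big\}.
\end{aligned}\tag{4}
$$

The infima are over joint laws with the stated marginals. The second is the distortion–rate function of a Gaussian codebook (Dembo & Kontoyiannis, 2002). The transport inequality of Talagrand (1996) shows that every $U$ allowed in the second problem is allowed in the first, so $h_{\rm OT}\le h_{\rm KL}$.

# 3 Deflation of the Training EV and the Adjusted $R^2$

## 3.1 Sharpness of the Converse Inequality

Theorem S2 proves the right inequality in Eq. (1). For every $T$, the two sides of Eq. (1) agree up to $o(a)$ when $A$ is a half-space of measure $e^{-a^2/2}$ and $a\ge w$. For every $A$, the threshold $e^{-w^2/2}$ is the right one for exact hitting by orthonormal directions: $L$ such directions have $w^2\sim2\log L$ and meet $A$ with probability at most $L\gamma_n(A)$. Thus, up to the error term, a class of width $w$ can fit whatever $e^{w^2/2}$ independent tries can fit.

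## 3.2 General Likelihoods

Assume (L), and let $\mathcal B_n=\Theta\times T$ with $d/n\to\kappa<\infty$. Theorem S3 shows that

$$
\inf_\theta h_{\rm OT}(\theta,\kappa)-o_p(1)\ \le\ \hat h_1\ \le\ \inf_\theta h_{\rm KL}(\theta,\kappa)+o_p(1).\tag{5}
$$

The same theorem treats classes that are not products, using the width of the directions available near each $\theta$. By Theorem S4, convex cones with convex losses attain the left side, and subset selection under (S) attains the right side for every loss satisfying (L).

## 3.3 Normal and Binary Regression

For normal regression, Theorem S5 gives Eq. (2) with no bounds on the parameters, for any response and any baseline design independent of the noise predictors. For example, a rank-one matrix with $q=m/10$ deflates the EV by a factor asymptotically between $0.60$ and $0.68$. Counting parameters would predict $0.80$.

Now consider a correctly specified probit model with any signal, or a logistic model with no signal. Let $d/n\to\kappa$. Theorem S6 shows that every cone satisfies

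$$
\hat v_1\le\max(\nu^*e^{-\kappa},1)+o_p(1),\tag{6}
$$

with equality under (S). The value $1$ is the floor of the EV for discrete responses. For convex cones and $0<\kappa<1-1/\nu^*$, the training EV falls strictly below $\nu^*(1-\kappa)$. In these binary models, the correction $1-p/n$ is therefore too small even for $p$ ordinary noise predictors.

For logistic regression with signal we have no closed form. Proposition S7 shows that both ends of Eq. (5) equal $h^*-\kappa/2+o(\kappa)$ as $\kappa\to0$, where $h^*$ is the population entropy. So $d$ replaces $p$ to first order there too.

## 3.4 An Adjusted $R^2$ after Best-Subset Selection

Let $\hat v_1$ be the smallest training EV among models with an intercept and $k$ of $N$ predictors, and let $\hat v_{\rm null}$ be that of the intercept-only model. Define

$$
R^2_{\rm sel}=1-\binom Nk^{2/n}\frac{\hat v_1}{\hat v_{\rm null}}.\tag{7}
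$$

Suppose that the predictors are well-conditioned and Gaussian, and that the response follows a normal or probit model in a fixed number of them, whose identities are unknown. Let $k\to\infty$, $N/k\to\infty$ and $\frac2n\log\binom Nk\to\kappa$, with $\kappa<\log\nu^*$ in the probit case. Corollary S8 shows that $R^2_{\rm sel}$ converges to the effect size $\rho^2_{\rm V}=1-\nu^*/\nu^*_{\rm null}$ of the true model. The statistic $R^2_{\rm V}$ of Li (2026), applied to the selected model, converges instead to $1-e^{-\kappa}(1-\rho^2_{\rm V})$.

# 4 Conclusion and Future Work

With Gaussian predictors, the Gaussian width bounds optimization bias from both sides, whether or not the model class is convex. In normal regression, the degrees-of-freedom correction and the EBIC penalty are the two extreme ways in which a given width can produce bias. No function of the width alone can close the gap between them.

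The results concern global optima. For forward selection or a LASSO path, they give only a lower bound on the training EV. The error term in Eq. (1) is not explicit, and we give no confidence intervals. Non-Gaussian predictors and Bayesian fits remain open.

# Supplementary Materials

# A A Converse to Gordon's Inequality

## A.1 Cited Results

Throughout, $T$ is a nonempty set of unit vectors, $\Phi$ is the standard normal distribution function, and "with high probability" means with probability tending to one.

**(G1) Standard Gaussian inequalities** (Ledoux & Talagrand, 1991). A $K$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with parameter $K$, and so has variance at most $K^2$. If $\gamma_n(A)\ge\Phi(-a)$, the closed $r$-neighbourhood of $A$ has measure at least $\Phi(r-a)$. A $\delta$-separated subset of $T$ has at most $\exp(C_0w^2/\delta^2)$ points, where $C_0$ is an absolute constant (Sudakov).

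**(G2) Gordon's comparison** (Gordon, 1985, 1988). We have $\mathbb E\sup_T|Gt|\le\sqrt n+w$, and the left inequality in Eq. (1) holds for every nonempty $A$. The latter is the min–max comparison applied to $\inf_{t\in T,u\in A}\max_{|\lambda|=1}\lambda\cdot(Gt-u)$.

**(G3) The convex converse** (Thrampoulidis et al., 2015). For nonempty compact convex sets $K\subset\mathbb R^N$ and $A\subset\mathbb R^n$, and for $c>0$,

$$
\mathbb P\{\operatorname{dist}(GK,A)>c\}\le2\,\mathbb P\Big\{\min_{b\in K}\big[\operatorname{dist}(|b|\mathbf e,A)-\mathbf g\cdot b\big]\ge c\Big\}.
$$

This is their theorem applied to $\min_{b\in K}\max_{|\lambda|\le1}[\lambda\cdot Gb-\max_{u\in A}\lambda\cdot u]$.

**(G4) The positivity principle** (Panchenko, 2007, Theorem 1). For each $\eta>0$ there is $V(\eta)<\infty$ with the following property. In every dimension, the unit sphere carries a random field $\xi$, a mixture of centered Gaussian fields of variance at most $V(\eta)$, such that for every finitely supported probability measure $\mu$ on the sphere, the tilted measure $d\mu_\xi\propto e^{\xi}d\mu$ satisfies

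$$
\mathbb E\,\mu_\xi^{\otimes2}\{(t,t'):t\cdot t'\le-\eta\}\le\eta .
$$

## A.2 An Adaptive Comparison Lemma

Let $(G_s)_{0\le s\le1}$ be an $n\times N$ matrix of independent Brownian motions, independent of $\mathbf g$, with $G_1=G$. The next lemma lets each $t$ choose adaptively where to spend its unit of variance.

**Lemma S1 (Adaptive Comparison).** *Fix $K\ge1$ and $\varepsilon\in(0,1)$, and let $T$ be finite. For each $t\in T$, let $v^t_s\in\mathbb R^n$ be progressively measurable for the filtration of $(G_s)$, with $|v^t_s|\le K$ and $\int_0^1|v^t_s|^2ds\le1-\varepsilon^2$. Put*

$$
M^t_s=\int_0^s v^t_{s'}\cdot d(G_{s'}t),\qquad r^t_s=\Big(1-\int_0^s|v^t_{s'}|^2ds'\Big)^{1/2},\qquad X^t_s=M^t_s+r^t_s\,\mathbf g\cdot t .
$$

*Then $\mathbb E\max_tX^t_1\ge(1-\varepsilon)w(T)-C$, where $C$ depends only on $K$ and $\varepsilon$.*

*Proof.* Each $X_1^t$ has mean zero, so we may assume $w\ge1$. Note that $\varepsilon\le r^t_s\le1$.

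**Step 1: A Two-Level Smooth Maximum**

Set

$$
\delta=\frac{\varepsilon^4}{24K^2},\qquad \beta=\frac{4C_0w}{\varepsilon\delta^2},\qquad \eta=\min\Big\{\delta,\frac{\varepsilon^2w}{4K^2\beta}\Big\}.
$$

Then $\eta$ depends only on $K$ and $\varepsilon$. Let $\xi$ be the field in (G4), independent of everything else. Take a maximal $\delta$-separated subset of $T$, and assign each $t$ to a nearest point $c(t)$ of it. The sets $\{t:c(t)=c\}$ will be called cells. For $\beta'\ge\beta$ and $x\in\mathbb R^T$, define

$$
\Psi(x)=\frac1\beta\log\sum_ce^{\xi(c)}\Big(\sum_{t:\,c(t)=c}e^{\beta'x_t}\Big)^{\beta/\beta'}.
$$

We have

$$
\max_tx_t\le\mathbb E_\xi\Psi(x)\le\max_tx_t+\frac{\varepsilon w}4+\frac{V(\eta)}{2\beta}+\frac{\log|T|}{\beta'}.\tag{S1}
$$

The lower bound keeps only the largest coordinate and uses $\mathbb E\xi=0$. The upper bound uses Jensen's inequality and the Sudakov bound on the number of cells.

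The gradient of $\Psi$ is a probability vector $\pi_t=\pi(c)\pi(t\mid c)$, where $c=c(t)$. For $t\ne t'$,

$$
q_{tt'}:=-\partial_t\partial_{t'}\Psi=\beta\pi_t\pi_{t'}+(\beta'-\beta)\,\pi_t\,\pi(t'\mid c)\,\mathbf 1\{c(t')=c\}\ \ge0.\tag{S2}
$$

Every row of the Hessian sums to zero.

**Step 2: The Derivative along the Interpolation**

Write $\rho_{tt'}=t\cdot t'$, suppress $s$, and evaluate all derivatives of $\Psi$ at $X_s$. Conditionally on $(\mathbf g,\xi)$, the process $X^t$ has drift $-|v^t|^2\,\mathbf g\cdot t/(2r^t)$, and $d\langle X^t,X^{t'}\rangle=\rho_{tt'}\,v^t\cdot v^{t'}ds$. Since $M$, $r$ and $v$ do not depend on $\mathbf g$, Gaussian integration by parts gives

$$
\mathbb E_{\mathbf g}[\pi_t\,\mathbf g\cdot t]=\sum_{t'}\rho_{tt'}\,r^{t'}\,\mathbb E_{\mathbf g}\,\partial_t\partial_{t'}\Psi.\tag{S3}
$$

The first two derivatives of $\Psi$ are bounded. Itô's formula and Eq. (S3) therefore yield, for almost every $s$,

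$$
\begin{aligned}
\frac d{ds}\mathbb E\Psi(X_s)
&=\frac12\,\mathbb E\sum_{t,t'}\partial_t\partial_{t'}\Psi\;\rho_{tt'}\Big(v^t\cdot v^{t'}-\frac{r^{t'}}{r^t}|v^t|^2\Big)\\
&=\frac14\,\mathbb E\sum_{t\ne t'}q_{tt'}\,\rho_{tt'}\;r^tr^{t'}\Big|\frac{v^t}{r^t}-\frac{v^{t'}}{r^{t'}}\Big|^2 .
\end{aligned}
$$

The diagonal terms vanish, and the second line follows by symmetrizing. The factor following $\rho_{tt'}$ lies in $[0,4K^2/\varepsilon]$. Hence

$$
\frac d{ds}\mathbb E\Psi(X_s)\ge-\frac{K^2}\varepsilon\,\mathbb E\sum_{t\ne t'}q_{tt'}\big(3\delta\,\mathbf 1\{\rho_{tt'}<0\}+\mathbf 1\{\rho_{tt'}\le-3\delta\}\big).\tag{S4}
$$

**Step 3: Slightly Negative Inner Products**

Multiply Eq. (S3) by $r^t$ and sum over $t$. Because the rows of the Hessian sum to zero,

$$
\mathbb E\sum_t\pi_t\,r^t\,\mathbf g\cdot t=\frac12\,\mathbb E\sum_{t\ne t'}q_{tt'}\,|r^tt-r^{t'}t'|^2\ge\varepsilon^2\,\mathbb E\sum_{t\ne t'}q_{tt'}\mathbf 1\{\rho_{tt'}<0\}.
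$$

The left side is at most $\mathbb E(\max_t\mathbf g\cdot t)_+\le w+1\le2w$. The first term in Eq. (S4) thus costs at most $6\delta K^2w/\varepsilon^3=\varepsilon w/4$.

**Step 4: Strongly Negative Inner Products**

If $\rho_{tt'}\le-3\delta$, then $c(t)\cdot c(t')\le-\delta\le-\eta$. The two cells differ, so $q_{tt'}=\beta\pi_t\pi_{t'}$ by Eq. (S2). Given $X_s$, the cell weights $\pi(c)$ are the tilt by $e^\xi$ of a measure that does not depend on $\xi$. By (G4), the second term in Eq. (S4) costs at most $K^2\beta\eta/\varepsilon\le\varepsilon w/4$.

**Step 5: Synthesis**

Since $X_0^t=\mathbf g\cdot t$, Eq. (S1) gives $\mathbb E\Psi(X_0)\ge w$. Steps 2 to 4 then give $\mathbb E\Psi(X_1)\ge w-\varepsilon w/2$, for every $\beta'$. Apply the upper bound in Eq. (S1) and let $\beta'\to\infty$. As $w\ge1$, the term $V(\eta)/(2\beta)$ is bounded in terms of $K$ and $\varepsilon$. ∎

## A.3 The Converse Inequality

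**Theorem S2 (Converse to Gordon's Inequality).** *For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that the following holds for all $n$ and $N$. If $T\subset\mathbb R^N$ is a nonempty set of unit vectors, $a\ge0$, and $A\subset\mathbb R^n$ is a Borel set with $\gamma_n(A)\ge e^{-a^2/2}$, then*

$$
\mathbb E\operatorname{dist}(GT,A)\le(a-w(T))_++\varepsilon a+C_\varepsilon .
$$

*Proof.* Take $\varepsilon<1/6$ and $K=1/\varepsilon$. In Steps 1 and 2 we assume that $T$ is finite, that $w\ge w_0$ for a large constant $w_0=w_0(\varepsilon)\ge4$, and that $\gamma_n(A)\ge e^{-b^2/2}$ with $b=(1-3\varepsilon)w$.

**Step 1: The Stopped Föllmer Drift**

Define

$$
\psi_s(x)=\log\mathbb E\exp\big\{-Kb\operatorname{dist}(x+\sqrt{1-s}\,\mathbf e,A)\big\}.
$$

Then $\psi\le0$ and $\psi_0(0)\ge-b^2/2$. The function $\psi$ is continuous on $[0,1]\times\mathbb R^n$. For $s<1$ it is smooth, with $|\nabla\psi|\le Kb$ and $\partial_s\psi+\frac12\Delta\psi+\frac12|\nabla\psi|^2=0$.

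Let $v^t_s=\nabla\psi_s(G_st)/b$ until the first time $\sigma_t$ at which $\int_0^s|v^t|^2$ reaches $1-\varepsilon^2$, and let $v_s^t=0$ afterwards. Put $\sigma_t=1$ if that level is not reached. Itô's formula gives

$$
\psi_{\sigma_t}(G_{\sigma_t}t)-\psi_0(0)=b\,M^t_1-\frac{b^2}2\int_0^1|v^t_s|^2ds,
$$

and hence

$$
M^t_1\le b+\psi_{\sigma_t}(G_{\sigma_t}t)/b.\tag{S5}
$$

**Step 2: A Large Maximum Forces a Near Hit**

Write $Z=(\max_t\mathbf g\cdot t)_+$ and $\Delta_A=\operatorname{dist}(GT,A)$. If $\sigma_t<1$, then $r^t_1=\varepsilon$, and Eq. (S5) gives $X^t_1\le b+\varepsilon Z$. If $\sigma_t=1$, then $\psi_1(Gt)\le-Kb\Delta_A$, and Eq. (S5) gives $X^t_1\le b+Z-K\Delta_A$. Thus

$$
\max_tX^t_1\le b+\varepsilon Z+(Z-K\Delta_A)_+ .
$$

Lemma S1 and $\mathbb EZ\le w+1$ now imply

$$
\mathbb E(Z-K\Delta_A)_+\ge\varepsilon w-C-1 .
$$

The variable $Z-K\Delta_A$ is $(K+1)$-Lipschitz in $(\mathbf g,G)$, so the left side is at most $(\mathbb EZ-K\,\mathbb E\Delta_A)_++K+1$. If $\varepsilon w_0>C+K+2$, this forces $K\,\mathbb E\Delta_A<\mathbb EZ$. Therefore

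$$
\mathbb E\operatorname{dist}(GT,A)\le2\varepsilon w.\tag{S6}
$$

**Step 3: General $T$ and $A$**

A single point has width zero, and adding one unit vector raises the width by less than $1$. So $T$ has a finite subset whose width $w'$ satisfies $|w'-\min(a,w)|\le1$. Note also that $\gamma_n(A)\ge\Phi(-a)$.

If $w'<w_0$, use one point of $T$. Isoperimetry gives

$$
\mathbb E\operatorname{dist}(\mathbf e,A)\le a+1\le(a-w)_++w_0+2 .
$$

Otherwise put $b=(1-3\varepsilon)w'\ge2$ and $r=(a-b+2)_+$. The $r$-neighbourhood of $A$ has measure at least $\Phi(2-b)\ge e^{-b^2/2}$. Applying Eq. (S6) to this neighbourhood and the finite subset,

$$
\mathbb E\operatorname{dist}(GT,A)\le r+2\varepsilon w'\le(a-w)_++5\varepsilon(a+1)+3 .
$$

Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

# B Asymptotic Theory of the Training Entropy

## B.1 Two-Sided Bounds for an Arbitrary Class

**Theorem S3 (Transport and Information Bounds).** *Assume (L). Fix a partition of $\Theta$ into finitely many sets $\Theta_j$ of diameter at most $\delta>0$, and points $\theta_j\in\Theta_j$. Let $T_j$ be the set of $t$ such that $(\theta,t)\in\mathcal B_n$ for some $\theta\in\Theta_j$. Omit any empty $T_j$, and suppose that $\kappa_j:=w(T_j)^2/n\le\bar\kappa$ for a constant $\bar\kappa$. Then, with high probability,*

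$$
\min_jh_{\rm OT}(\theta_j,\kappa_j)-C\delta\le\hat h_1\le\min_jh_{\rm KL}(\theta_j,\kappa_j)+C\delta,
$$

*where $C$ depends only on $\bar\kappa$ and the quantities in (L). In particular, Eq. (5) holds if $\mathcal B_n=\Theta\times T$ and $d/n\to\kappa<\infty$.*

*Proof.*

**Step 1: Reduction to One Value of $\theta$**

Both functions in Eq. (4) are finite and nonincreasing in $\kappa$. Mixing two feasible laws shows that they are convex. They are also continuous at zero, because (L) gives $h_{\rm OT}(\theta,\kappa)\ge\mathbb E\ell(O,\theta,\zeta)-O(\sqrt\kappa)$.

Put $L_n(\theta,u)=n^{-1}\sum_i\ell(O_i,\theta,u_i)$, $R=2+\sqrt{\bar\kappa}$ and $B=\{u:|u|\le R\sqrt n\}$. By (G1) and (G2), $GT_j\subset B$ with high probability. By (L), with high probability $L_n$ is Lipschitz on $\Theta\times B$, with constant $C$ in $\theta$ and $C/\sqrt n$ in $u$.

Passing to subsequences, it therefore suffices to fix $\theta$, assume $w(T)^2/n\to\kappa$, and bound $\inf_TL_n(Gt)$. We drop $\theta$ from the notation and fix $\varepsilon>0$.

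**Step 2: The Upper Bound**

Let $U$ be feasible for $h_{\rm KL}(\kappa)$. Then $\mathbb EU^2\le(1+\sqrt\kappa)^2$ by the transport inequality. Set

$$
Q=\bigotimes_iP_{U\mid O=O_i},\qquad A=\{u\in B:L_n(u)\le\mathbb E\ell(O,U)+\varepsilon\}.
$$

The law of large numbers gives $Q(A)=1-o_p(1)$ and $\mathrm{KL}(Q\|\gamma_n)\le n\kappa/2+o_p(n)$. The data processing inequality

$$
Q(A)\log\frac1{\gamma_n(A)}\le\mathrm{KL}(Q\|\gamma_n)+\log2
$$

then gives $\gamma_n(A)\ge\exp(-n\kappa/2-o_p(n))$. The set $A$ is independent of $G$, so Theorem S2 yields $\operatorname{dist}(GT,A)=o_p(\sqrt n)$. Hence $\inf_TL_n(Gt)\le\mathbb E\ell(O,U)+\varepsilon+o_p(1)$.

**Step 3: The Lower Bound**

This is the Moreau envelope argument (Zhou et al., 2022). Take $\kappa'>\kappa$, and let $-\lambda\le0$ be a subgradient of $h_{\rm OT}$ at $\kappa'$. Every square integrable $U$ satisfies

$$
\mathbb E[\ell(O,U)+\lambda(U-\zeta)^2]\ge h_{\rm OT}(\kappa')+\lambda\kappa'.
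$$

Let $U$ minimize the bracket over the first $J$ rationals, and let $J\to\infty$. Monotone convergence gives the same bound for $\mathbb E\inf_u[\ell(O,u)+\lambda(u-\zeta)^2]$.

By the law of large numbers, with high probability every $u$ with $|u-\mathbf e|^2\le n\kappa'$ then lies outside $A=\{u:L_n(u)\le h_{\rm OT}(\kappa')-\varepsilon\}$. If $A$ is nonempty, (G2) gives

$$
\mathbb E[\operatorname{dist}(GT,A)\mid O_1,\dots,O_n]\ge\big(\sqrt{\kappa'}-\sqrt\kappa-o_p(1)\big)\sqrt n .
$$

By concentration, $GT$ misses $A$ with high probability. Let $\varepsilon\downarrow0$ and $\kappa'\downarrow\kappa$.

Finally, Eq. (5) follows by letting $\delta\downarrow0$, with one $\theta_j$ chosen to nearly minimize $h_{\rm KL}(\cdot,\kappa)$. ∎

## B.2 Attainment of Both Bounds

**Theorem S4 (The Two Extreme Classes).** *Assume (L). Let $T$ come from a cone, let $\mathcal B_n=\Theta\times T$, and suppose $d/n\to\kappa<\infty$.*

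1. *Suppose that the cone is convex, that $\theta=(\alpha,s)\in\Theta_0\times[0,S]$, and that $\ell(O,\theta,u)=\ell_0(O,\alpha,su)$ with $\ell_0$ convex in its last argument. Then $\hat h_1\to\inf_\theta h_{\rm OT}(\theta,\kappa)$ in probability.*
2. *Under (S), $\hat h_1\to\inf_\theta h_{\rm KL}(\theta,\kappa)$ in probability.*

*Condition (S) alone implies $d\sim2\log\binom Nk$.*

*Proof.* We use $R$ and the Lipschitz bounds from the previous proof.

**Step 1: Convex Cones**

This part is a standard use of (G3). Fix $\theta=(\alpha,s)$ and a variable $U$ feasible for $h_{\rm OT}(\theta,\kappa)$. The set

$$
A=\Big\{u:|u|\le SR\sqrt n,\ \ \frac1n\sum_i\ell_0(O_i,\alpha,u_i)\le\mathbb E\ell_0(O,\alpha,sU)+\varepsilon\Big\}
$$

is compact and convex. Drawing $(O_i,e_i,U_i)$ as independent copies of $(O,\zeta,U)$ shows that $\operatorname{dist}(s\mathbf e,A)\le s\sqrt{n\kappa}+o_p(\sqrt n)$.

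Apply (G3) with $K$ the closure of $[0,S]\,T$. Taking $b=st$, with $t$ nearly maximizing $\mathbf g\cdot t$, gives $\operatorname{dist}(GK,A)=o_p(\sqrt n)$. So $\hat h_1\le\mathbb E\ell(O,\theta,U)+\varepsilon+o_p(1)$, and Eq. (5) supplies the reverse bound.

**Step 2: The Width under (S)**

The set $T$ is the union of the unit spheres of $\binom Nk$ subspaces of dimension at most $k$. Concentration gives $w\le\sqrt k+(2\log\binom Nk)^{1/2}$, and $\log\binom Nk\sim k\log(N/k)$.

For the lower bound, let $t_1,\dots,t_N$ be the directions of the single predictors. Their Gram matrix is $\Gamma$. Put $\Lambda=\|\Gamma\|_{\rm op}\log(N/k)$ and define $\tau$ by $N\Phi(-\tau)=k\Lambda$, so that $\tau^2\sim2\log(N/k)$. Let $E=\{j:\mathbf g\cdot t_j>\tau\}$.

By the Hermite expansion, the correlation matrix of the indicators $\mathbf 1\{j\in E\}$ is a convex combination of entrywise powers of $\Gamma$. Each power has norm at most $\|\Gamma\|_{\rm op}$ by Schur's product theorem. Hence $\operatorname{Var}|E|\le\|\Gamma\|_{\rm op}k\Lambda$, and $|E|=k\Lambda(1+o_p(1))$.

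Averaging over the $k$-subsets of $E$ shows that one of them, $J$, satisfies

$$
\Big|\sum_{j\in J}t_j\Big|^2\le k+\frac{k^2\|\Gamma\|_{\rm op}}{|E|}=k(1+o_p(1)).
$$

Thus $\sup_T\mathbf g\cdot t\ge\tau\sqrt k\,(1-o_p(1))$. Concentration transfers this bound to $w$.

**Step 3: The Matching Lower Bound under (S)**

Fix $\theta$, $\varepsilon>0$ and $\kappa'>\kappa$. Take a supporting line of $h_{\rm KL}$ at $\kappa'$, made slightly steeper if it is flat. This gives $\lambda>0$ such that every $U$ of finite expected divergence satisfies

$$
\mathbb E\ell(O,U)+2\lambda\,\mathbb E\,\mathrm{KL}(P_{U\mid O}\|\gamma_1)\ge h_{\rm KL}(\kappa')+\lambda\kappa'-\varepsilon/2 .
$$

Apply this to the conditional density proportional to $\exp\{-\max(\ell,-J)/(2\lambda)\}$ with respect to $\gamma_1$, and let $J\to\infty$. We obtain

$$
-2\lambda\,\mathbb E\log\mathbb E_\zeta\, e^{-\ell(O,\zeta)/(2\lambda)}\ge h_{\rm KL}(\kappa')+\lambda\kappa'-\varepsilon/2 .
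$$

By Chernoff's bound and the law of large numbers, with high probability

$$
\gamma_n\{u:L_n(u)\le h_{\rm KL}(\kappa')-\varepsilon\}\le e^{-n\kappa'/2}.
$$

Take an $\eta$-net of each of the $\binom Nk$ spheres. Step 2 implies $k=o(n)$, so the nets have at most $\binom Nk(3/\eta)^k=e^{n\kappa/2+o(n)}$ points in total. With high probability, none is mapped by $G$ into the set above.

If $t'$ is the net point nearest to $t$ in the same subspace, then $|G(t-t')|\le\eta\sup_{T}|Gt|\le\eta R\sqrt n$. Let $\eta,\varepsilon\downarrow0$ and $\kappa'\downarrow\kappa$, and use a finite net of $\Theta$. Together with Eq. (5), this proves part 2. ∎

# C Closed Forms for Normal and Binary Regression

## C.1 Normal Regression

**Theorem S5 (Deflation in OLS).** *Let the response and a baseline design of rank $p_0$ be arbitrary and independent of the noise predictors, with a nonzero baseline residual. Let $m=n-p_0\to\infty$. Let $\hat v_0$ be the normal training EV of the baseline, and $\hat v_1$ its infimum after adding $\mathbf z\cdot b$, with $b$ in any cone. Then Eq. (2) holds. Its left side is an asymptotic equality for linear subspaces, and its right side is one under (S).*

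*Proof.* Project onto the $m$-dimensional residual space, and rotate the residual onto the first axis. With $G$ now of size $m\times N$,

$$
\frac{\hat v_1}{\hat v_0}=1-\sup_{t\in T,\ Gt\ne0}\frac{(Gt)_{1,+}^2}{|Gt|^2},
$$

where $(Gt)_{1,+}$ is the positive part of the first coordinate. Along a subsequence, assume $d/m\to\kappa\in[0,\infty]$.

**Step 1: The Two Bounds**

For $0<x<\kappa$, put $c^2=1-e^{-x}$. The set $\{u:u_1\ge c|u|,\ |u|\ge\sqrt m/2\}$ has Gaussian measure $e^{-mx/2+o(m)}$. By Theorem S2, $GT$ comes within $o_p(\sqrt m)$ of it. Hence $\hat v_1/\hat v_0\le e^{-x}+o_p(1)$.

For $\sqrt\kappa<c<1$, let $A=\{u:u_1\ge c|u|\}$. The function $c|(u_2,\dots,u_m)|-\sqrt{1-c^2}\,u_1$ is $1$-Lipschitz and nonpositive on $A$. So $\mathbb E\operatorname{dist}(\mathbf e,A)\ge c\sqrt m-O(1)$. By (G2) and concentration, $GT$ misses $A$ with high probability.

**Step 2: Equality**

For a subspace of dimension $k<m$, the ratio has the law $\mathrm{Beta}(a_1,a_2)$ with $a_1=(m-k)/2$ and $a_2=k/2$. For $k\ge m$ it is zero. This gives equality on the left.

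Under (S) we may assume $\kappa<\infty$, so $k=o(m)$. The moment of order $1-a_1$ of this Beta law is $\Gamma(a_1+a_2)/\{\Gamma(a_1)\Gamma(a_2+1)\}=e^{o(m)}$, where $\Gamma(\cdot)$ is the gamma function. Markov's inequality and a union bound give, for fixed $x\in(0,1)$,

$$
\mathbb P\{\hat v_1/\hat v_0\le x\}\le\binom Nk x^{m/2}e^{o(m)}.
$$

This tends to zero when $x<e^{-\kappa}$. ∎

## C.2 Binary Regression

Let $\mathbb P(y=1\mid\mathbf x)=F(\mathbf x\cdot\alpha^*)$, where $\mathbf x$ has fixed dimension, includes an intercept and is square integrable. Let $h^*$ be the conditional entropy of $y$, and $\nu^*=e^{2h^*}$. The fitted probabilities are $F(\mathbf x\cdot\alpha+\mathbf z\cdot b)$.

**Theorem S6 (Deflation in Binary Regression).** *Suppose that $F=\Phi$, or that $F$ is logistic and $\mathbf x\cdot\alpha^*$ is constant. Let $\alpha$ be unrestricted, and let $b$ range over a cone with $d/n\to\kappa<\infty$.*

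1. *Eq. (6) holds, with equality under (S).*
2. *If the cone is convex and $0<\kappa<1-1/\nu^*$, there is $c_0>0$ such that $\hat v_1\le\nu^*(1-\kappa)-c_0$ with high probability.*

*Proof.*

**Step 1: A Latent Predictor**

For each $s\ge0$ there is $\alpha_s$, continuous in $s$, such that

$$
\mathbb E_\zeta F(\mathbf x\cdot\alpha_s+s\zeta)=F(\mathbf x\cdot\alpha^*).
$$

For the probit model, $\alpha_s=\sqrt{1+s^2}\,\alpha^*$. For the logistic model without signal, adjust the intercept.

Generate $U\sim\mathcal N(0,1)$ independently of $\mathbf x$, and then $y$ with success probability $F(\mathbf x\cdot\alpha_s+sU)$. The pair $(y,\mathbf x)$ has its true law. Writing $I(s)$ for the mutual information of $U$ and $y$ given $\mathbf x$,

$$
\mathbb E\,\mathrm{KL}(P_{U\mid O}\|\gamma_1)=I(s),\qquad \mathbb E\,\ell\big(O,(\alpha_s,s),U\big)=h^*-I(s).\tag{S7}
$$

The function $I$ is continuous and $I(0)=0$. Also $I(s)\to h^*$ as $s\to\infty$, because $\mathbf x\cdot\alpha_s+sU$ has density at most $1/s$.

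Choose $s$ with $I(s)=\kappa/2$, or take $s$ large if $\kappa\ge2h^*$. Theorem S3 at the single point $(\alpha_s,s)$ gives $\hat h_1\le(h^*-\kappa/2)_++o_p(1)$. This is Eq. (6).

**Step 2: Equality under (S)**

We bound the sum of maximized likelihoods, following Shtarkov (1987). Condition on all predictors and fix a subset, with $q=\dim\mathbf x+k=o(n)$ parameters. For a fixed integer $J$, record which interval $[j/J,(j+1)/J)$ contains each fitted probability.

The record is determined by the position of the parameter relative to fewer than $nJ$ half-spaces of $\mathbb R^q$. So there are at most $(enJ/q)^q=e^{o(n)}$ records. Within one record, the supremum of the likelihood, summed over all $2^n$ response vectors, is at most $(1+1/J)^n$.

The maximal likelihood ratio against the true model thus has expectation at most $\binom Nke^{n/J+o(n)}$. Markov's inequality gives $\hat h_1\ge h^*-\kappa/2-1/J-o_p(1)$. Let $J\to\infty$, and note that $\hat h_1\ge0$.

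**Step 3: Strict Inequality for Convex Cones**

Choose $s>0$ with $e^{-2I(s)}=1-\kappa$. This is possible, and $I(s)<h^*$, because $\kappa<1-1/\nu^*$. Represent the variable of Step 1 as $U=\tau_O(\zeta)$, with $\tau_O$ smooth and increasing. Since $\mathbb EU^2=1$, a change of variables gives $I(s)=-\mathbb E\log\tau_O'(\zeta)$. Gaussian integration by parts and Jensen's inequality give

$$
c:=\mathbb E[U\zeta]=\mathbb E\,\tau_O'(\zeta)>e^{-I(s)}.
$$

The inequality is strict because $P_{U\mid O}$ is not normal. Its density relative to $\gamma_1$ is bounded, monotone and nonconstant.

Now $\mathbb E(cU-\zeta)^2=1-c^2<\kappa$. At $\theta=(\alpha_s,s/c)$, Eq. (S7) therefore gives

$$
h_{\rm OT}(\theta,1-c^2)\le h^*-I(s).
$$

The function $h_{\rm OT}(\theta,\cdot)$ is convex and tends to zero at infinity, while $h^*-I(s)>0$. Hence $h_{\rm OT}(\theta,\kappa)<h^*-I(s)=h^*+\frac12\log(1-\kappa)$. Both log-losses are convex, so part 1 of Theorem S4, with $\Theta=\{\alpha_s\}\times[0,s/c]$, completes the proof. ∎

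**Proposition S7 (Logistic Regression with Signal).** *Let $F$ be logistic and $\mathbb E\,\mathbf x\mathbf x^\top$ nonsingular. Let $\Theta=\Theta_0\times[0,S]$, with $\alpha^*\in\Theta_0$ and $S>0$. As $\kappa\to0$, both infima in Eq. (5) equal $h^*-\kappa/2+o(\kappa)$.*

*Proof.* Put $\pi=F(\mathbf x\cdot\alpha^*)$ and $J=\mathbb E\,\pi(1-\pi)$. The variable $U=\zeta+\sqrt{\kappa/J}\,(y-\pi)$ has expected divergence $\kappa/2$. At $\alpha=\alpha^*$ and $s=\sqrt{\kappa/J}$, a Taylor expansion gives expected loss $h^*-\kappa/2+O(\kappa^{3/2})$. This bounds $\inf_\theta h_{\rm KL}$ from above.

Let $h(\theta)=\mathbb E\ell(O,\theta,\zeta)$. Convexity in $u$ and the Cauchy–Schwarz inequality give

$$
h_{\rm OT}(\theta,\kappa)\ge h(\theta)-s\sqrt\kappa\,\big\{\mathbb E\big(y-F(\mathbf x\cdot\alpha+s\zeta)\big)^2\big\}^{1/2}.
$$

The function $h$ has its unique minimum at $(\alpha^*,0)$. Its Hessian there is positive definite and block diagonal, with entry $J$ for $s$. Outside any fixed neighbourhood of this point, the right side exceeds $h^*$ for small $\kappa$. Inside a small enough neighbourhood, it is at least

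$$
h^*+(1-\varepsilon)\frac{Js^2}2-(1+\varepsilon)s\sqrt{\kappa J}\ \ge\ h^*-\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\frac\kappa2 .
$$

Since $\varepsilon>0$ is arbitrary and $h_{\rm OT}\le h_{\rm KL}$, the claim follows. ∎

## C.3 Consistency after Best-Subset Selection

**Corollary S8 (The Adjusted $R^2$).** *Let $N$ centered Gaussian predictors have a covariance matrix of bounded condition number. Given all of them, let $y$ follow a normal linear or probit model in $k_0$ of them, where $k_0$ and the joint law of $y$ and these $k_0$ predictors are fixed. Suppose that $k\to\infty$, $N/k\to\infty$ and $\frac2n\log\binom Nk\to\kappa<\infty$, with $\kappa<\log\nu^*$ in the probit case. Then, in probability,*

$$
R^2_{\rm sel}\to\rho^2_{\rm V},\qquad R^2_{\rm V}=1-\frac{n-1}{n-k-1}\,\frac{\hat v_1}{\hat v_{\rm null}}\to1-e^{-\kappa}(1-\rho^2_{\rm V}).
$$

*Proof.* Let $\mathbf x$ consist of the intercept and the $k_0$ signals. Let $\mathbf z$ be the population residuals of the other predictors on $\mathbf x$. Then $\mathbf z$ is Gaussian and independent of $(y,\mathbf x)$. Its covariance is a Schur complement, so its correlation matrix has bounded norm and (S) holds.

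The best subset of size $k$ fits at least as well as $\mathbf x$ together with the best $k-k_0$ coordinates of $\mathbf z$. It fits no better than $\mathbf x$ together with the best $k$ coordinates. Since $k\to\infty$, both classes have $d/n\to\kappa$. Theorem S5 or Theorem S6 gives $\hat v_1\to\nu^*e^{-\kappa}$. Both limits follow, because $\hat v_{\rm null}\to\nu^*_{\rm null}$ and $k=o(n)$. ∎
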